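# Pairwise exponential quasiconvexity and the transfer of kernel function estimates to semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kernel-based interior-point methods for semidefinite optimization bound the barrier value after a Nesterov–Todd step by transferring a scalar inequality to two positive definite matrices. The usual transfer needs exponential convexity, which fails near the boundary for finite barriers such as $(t-1)^2$. We determine the continuous functions $\psi$ on $(0,\infty)$ for which every estimate $\psi(\sqrt{ab})\le\phi_1(a)+\phi_2(b)$ on pairs of eigenvalues transfers in every dimension. They are exactly those for which $\psi(tr)+\psi(t/r)$ is quasiconvex in $r\ge1$ for every $t>0$. This condition holds for a two-parameter family of finite barriers that includes $(t-1)^2$ and the kernel of Bai, El Ghami and Roos. For $\psi\in C^4$ we also prove a mean value formula for the barrier value, which contains the Araki–Lieb–Thirring trace inequality. It sharpens the estimate of the feasibility step in the algorithm of Wang, Liu and Bi.

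## 1 Introduction

Many interior-point methods (IPMs) for semidefinite optimization (SDO) measure the distance to the central path by a barrier $\Psi(V)=\mathrm{Tr}\,\psi(V)$, where $\psi$ is a kernel function and $V$ is the iterate in the Nesterov–Todd (NT) scaling [10]. This approach was developed by Peng et al. [11] and Bai et al. [3]. For linear optimization, the effect of a step is estimated by

$$\psi(\sqrt{ab})\le\tfrac12\big(\psi(a)+\psi(b)\big).\tag{1}$$

For SDO one needs the matrix version

$$\Psi\Big(\big[V_1^{1/2}V_2V_1^{1/2}\big]^{1/2}\Big)\le\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big).\tag{2}$$

The standard proof of (2) uses majorization. It requires that $\psi$ be exponentially convex (e-convex), that is, that $\psi(e^x)$ be convex.

Wang, Liu and Bi [12] based the analysis of a full NT-step infeasible IPM on (2) for $\psi(t)=(t-1)^2$. They state that $\psi(e^x)$ is convex. This is true only for $e^x\ge1/2$, which suffices for their Lemma 4.4, where $V_1,V_2\succeq\frac12I$. However, the proof of their Lemma 4.3 gives (1) on the larger region $\sqrt a+\sqrt b\ge\sqrt2$. This region reaches the boundary of the cone, where the majorization argument fails.

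This suggests a question. *For which functions $\psi$ does a scalar estimate such as (1), known only on pairs of eigenvalues of $V_1$ and $V_2$, always imply its matrix version?* Example 2 below shows that some condition is needed, even for strictly convex kernels.

The aim of this paper is to give a complete answer for estimates $\psi(\sqrt{ab})\le\phi_1(a)+\phi_2(b)$ with $\psi$ continuous. All such estimates transfer if and only if $\psi(tr)+\psi(t/r)$ is quasiconvex in $r\ge1$ for each $t$. Moreover, if the transfer fails in some dimension, it fails for $2\times2$ matrices (Theorem 4.2). The kernel $(t-1)^2$ and the finite barrier of Bai et al. [2] satisfy the condition on all of $(0,\infty)$. For $\psi\in C^4$ we further express the left side of (2) as a weighted sum of scalar values with a commutator remainder (Theorem 5.1).

The closest earlier results on this transfer give sufficient conditions. The Gel'fand–Naimark theorem [4, Sect. III.4] covers the functions for which $\psi(e^x)$ is convex or concave. The Araki–Lieb–Thirring inequality [1] covers certain combinations of powers, among them $(t-1)^2$.

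There are related results for sums of Hermitian matrices. Fiedler [6] and Drury [5] showed that determinants and characteristic polynomials are controlled by commuting pairs. Recently, Kumar and Meka [9, Theorem 9] proved that

$$\mathrm{Tr}\,g(A+B)\le\sum_{i,j}|u_i^*w_j|^2\,g(a_i+b_j)\tag{3}$$

if $g''$ is convex, where $(a_i,u_i)$ and $(b_j,w_j)$ are orthonormal eigenpairs of $A$ and $B$. For freely independent variables, fourth-order comparison criteria were obtained by Heinävaara [7] for sums and by Zhao [13, Theorem 11.24] for products. Theorem 5.1 treats products of arbitrary positive definite matrices, and it gives (3), for real matrices and $g\in C^4$, as a limit. We are not aware of an earlier necessary and sufficient condition for the transfer.

The paper is organized as follows. Section 2 recalls barrier functions and the NT step. Section 3 introduces the quasiconvexity condition and verifies it for a family of finite barriers. Section 4 proves the characterization. Section 5 contains the mean value formula and its application to the feasibility step of [12]. Two examples are given in Sect. 6, and Sect. 7 concludes.

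We use the following notation. The sets of real symmetric and of positive definite $n\times n$ matrices are $\mathcal S^n$ and $\mathcal S^n_{++}$. The inner product is $\mathrm{Tr}(G^TH)$, and $\|\cdot\|$ is the Frobenius norm. We write $[G,H]=GH-HG$, and $\pi$ denotes a permutation of $\{1,\dots,n\}$, except in Example 2. All intervals $J$ are contained in $(0,\infty)$.

## 2 Preliminaries

### 2.1 Matrix barrier functions

**Definition 2.1** For a continuous function $\psi$ on $(0,\infty)$ and $V\in\mathcal S^n_{++}$, let $\Psi(V)=\sum_i\psi(\lambda_i(V))$. We call $\psi$ a *kernel function* if $\psi\in C^2$, $\psi(1)=\psi'(1)=0$ and $\psi''>0$. A kernel function is a *finite barrier* if $\psi(0):=\lim_{t\downarrow0}\psi(t)$ is finite.

Unless we say so, $\psi$ is not assumed to be a kernel function.

### 2.2 The NT step

Let $X,S\in\mathcal S^n_{++}$ and $\mu>0$. The NT scaling is the matrix $D\succ0$ with $D^{-1}XD^{-1}=DSD=:\sqrt\mu\,V$. A step with scaled directions $D_X,D_S$ gives

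$$X^+=\sqrt\mu\,DV_1D,\quad S^+=\sqrt\mu\,D^{-1}V_2D^{-1},\quad V_1=V+D_X,\quad V_2=V+D_S.$$

If $V_1,V_2\succ0$, then $X^+S^+/\mu$ is similar to $\bar V^2$, where

$$\bar V:=\big[V_1^{1/2}V_2V_1^{1/2}\big]^{1/2}.$$

Thus the barrier value after the step is $\Psi(\bar V)$.

A *pair* will mean any $(V_1,V_2)\in\mathcal S^n_{++}\times\mathcal S^n_{++}$. We denote the eigenvalues of $V_1$ and $V_2$ by $\alpha_1\ge\dots\ge\alpha_n$ and $\beta_1\ge\dots\ge\beta_n$. The interval

$$J(V_1,V_2):=\big[\sqrt{\alpha_n\beta_n},\ \sqrt{\alpha_1\beta_1}\big]$$

contains all the numbers $\sqrt{\alpha_i\beta_j}$ and all eigenvalues of $\bar V$. A pair is *reducible* if $V_1$ and $V_2$ have a common invariant subspace other than $\{0\}$ and $\mathbb R^n$.

## 3 Pairwise exponential quasiconvexity

**Definition 3.1** Let $F:J^n\to\mathbb R$ be continuous and symmetric. For $t>0$ and $\gamma_3,\dots,\gamma_n\in J$, put

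$$\gamma(r)=(tr,\ t/r,\ \gamma_3,\dots,\gamma_n).\tag{4}$$

We call $F$ *pairwise e-quasiconvex* if

$$F(\gamma(r))\le\max\{F(\gamma(r_0)),F(\gamma(r_1))\}\tag{5}$$

whenever $1\le r_0\le r\le r_1$ and $\gamma(r_1)\in J^n$. For $n=1$ there is no condition. A function $\psi$ of one variable is called pairwise e-quasiconvex on $J$ if $\psi(\gamma_1)+\psi(\gamma_2)$ satisfies (5) on $J^2$.

In the latter case $\sum_i\psi(\gamma_i)$ satisfies (5) for every $n$. In terms of

$$G_t(y):=\psi(te^y)+\psi(te^{-y}),\qquad y\ge0,$$

the condition says that every $G_t$ is quasiconvex. For an e-convex function every $G_t$ is nondecreasing, so e-convexity implies the condition.

Consider the finite barriers

$$\psi_{p,\sigma}(t)=\int_1^t\big(s^p-e^{\sigma(1-s)}\big)\,ds,\qquad p,\sigma\ge0,\quad p+\sigma>0.$$

The kernel of [12] is $2\psi_{1,0}$, and the kernel of [2] is $\psi_{1,\sigma}$ with $\sigma>0$. The derivative of $t\psi_{p,\sigma}'(t)$ is negative near $0$ and positive at $1$. Hence $\psi_{p,\sigma}(e^x)$ is neither convex nor concave.

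**Lemma 3.1** *Every $\psi_{p,\sigma}$ is pairwise e-quasiconvex on $(0,\infty)$.*

*Proof* We show that $G_t''(y)>0$ at every critical point $y>0$. Then $G_t$ has no local maximum in $(0,\infty)$, which gives (5).

Put $a=te^y$, $b=te^{-y}$, $q=p+1$ and $u(s)=se^{\sigma(1-s)}$. Then

$$G_t'(y)=a^q-b^q-u(a)+u(b),$$

$$G_t''(y)=q(a^q+b^q)-u(a)(1-\sigma a)-u(b)(1-\sigma b).$$

At a critical point, $d:=a^q-b^q=u(a)-u(b)>0$. Therefore

$$z:=\tfrac12\log\frac{u(a)}{u(b)}=y-\sigma t\sinh y$$

satisfies $0<z<qy$, and

$$a^q+b^q=d\coth(qy),\qquad u(a)+u(b)=d\coth z.$$

Since $a>b$ and $u(a)>u(b)$, we have

$$\frac{a\,u(a)+b\,u(b)}{u(a)+u(b)}\ge\frac{a+b}2=t\cosh y\ge\frac{t\sinh y}{y}.$$

It follows that $u(a)(1-\sigma a)+u(b)(1-\sigma b)\le(z/y)\,d\coth z$. Hence

$$G_t''(y)\ge\frac dy\big(qy\coth(qy)-z\coth z\big)>0,$$

because $x\coth x$ is strictly increasing for $x>0$. □

## 4 Transfer of scalar estimates

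### 4.1 Pairs with prescribed eigenvalues

**Lemma 4.1** *Let $t>0$ and $1\le r_0\le r\le r_1$. There is a pair of order two with*

$$\alpha=\big(tr_0r_1,\ t/(r_0r_1)\big),\qquad\beta=\big(tr_1/r_0,\ tr_0/r_1\big)$$

*for which $\bar V$ has the eigenvalues $tr$ and $t/r$.*

*Proof* Take $V_1=\mathrm{diag}(\alpha)$, and let $V_2$ be $\mathrm{diag}(\beta)$ conjugated by a rotation. Then $\det\bar V=t^2$. The largest eigenvalue of $\bar V$ is $tr_1$ at angle zero and $tr_0$ at a right angle. By continuity it equals $tr$ at some angle. □

Now fix $\alpha$ and $\beta$ of any length $n$. Let $\Gamma$ be the set of vectors that list, in any order, the eigenvalues of $\bar V$ for some pair with eigenvalues $\alpha,\beta$. We say that such a pair *produces* the vector. Since the orthogonal group is compact, $\Gamma$ is a compact subset of

$$\Sigma=\Big\{\gamma\in(0,\infty)^n:\ \prod_i\gamma_i^2=\prod_i\alpha_i\beta_i\Big\}.$$

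The next lemma is the product form of a known property of Horn's problem, see [8]. A commutation argument of this kind already appears in [6]. We include a proof.

**Lemma 4.2** *If $\gamma$ is produced by an irreducible pair, then $\Gamma$ contains a neighborhood of $\gamma$ in $\Sigma$.*

*Proof* Let $(V_1,V_2)$ be the pair and $N=\bar V^2$. For orthogonal $Q,R$ define

$$\Theta(Q,R)=QV_1^{1/2}RV_2R^TV_1^{1/2}Q^T.$$

This is the matrix $\bar V^2$ of the pair $(QV_1Q^T,\,QRV_2R^TQ^T)$. It lies in the smooth hypersurface $\mathcal N=\{N'\succ0:\det N'=\det N\}$. The differential of $\Theta$ at $(I,I)$ maps skew-symmetric $K_1,K_2$ to

$$[K_1,N]+V_1^{1/2}[K_2,V_2]V_1^{1/2}.$$

Let $Y\in\mathcal S^n$ be orthogonal to its range. Then $Y$ commutes with $N$, and $V_1^{1/2}YV_1^{1/2}$ commutes with $V_2$. So $Z:=YN$ is symmetric and commutes with $N$. Also,

$$V_1^{1/2}ZV_1^{-1/2}=\big(V_1^{1/2}YV_1^{1/2}\big)V_2$$

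is symmetric, which means that $V_1Z=ZV_1$. Hence $Z$ also commutes with $V_2=V_1^{-1/2}NV_1^{-1/2}$. The eigenspaces of $Z$ are thus invariant under $V_1$ and $V_2$. By irreducibility, $Z$ is a multiple of $I$, and $Y$ is a multiple of $N^{-1}$.

The range therefore has codimension at most one, so it is the whole tangent space of $\mathcal N$. By the submersion theorem, the image of $\Theta$ contains a neighborhood of $N$ in $\mathcal N$. Write $N=U\,\mathrm{diag}(\gamma)^2U^T$ with $U$ orthogonal. For $\gamma'\in\Sigma$ close to $\gamma$, the matrix $U\,\mathrm{diag}(\gamma')^2U^T$ lies in this neighborhood, so $\gamma'\in\Gamma$. □

**Theorem 4.1** *Let $F:J^n\to\mathbb R$ be pairwise e-quasiconvex. Every pair with $J(V_1,V_2)\subseteq J$ satisfies*

$$F\big(\lambda(\bar V)\big)\le\max_\pi F\Big(\sqrt{\alpha_1\beta_{\pi(1)}},\dots,\sqrt{\alpha_n\beta_{\pi(n)}}\Big).$$

*Proof* We use induction on $n$, the case $n=1$ being trivial. Let $n\ge2$ and $F^*=\max_\Gamma F$. We first show that some maximizer is produced by a reducible pair.

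Among the maximizers choose $\gamma$ with the smallest sum of entries. Suppose that it is produced by an irreducible pair. Its entries are not all equal, since otherwise that pair would satisfy $V_2=\gamma_1^2V_1^{-1}$ and be reducible. After reordering, we may write $\gamma=\gamma(\bar r)$ as in (4), with $\bar r>1$.

By Lemma 4.2 there is $r_0\in[1,\bar r)$ with $\gamma(r_0)\in\Gamma$. This vector has a smaller sum of entries, so $F(\gamma(r_0))<F^*$. Let $r_1\ge\bar r$ be the largest number with $\gamma(r_1)\in\Gamma$, which exists by compactness. By (5),

$$F^*\le\max\{F(\gamma(r_0)),F(\gamma(r_1))\}.$$

Hence $\gamma(r_1)$ is a maximizer. By Lemma 4.2 and the maximality of $r_1$, every pair that produces it is reducible.

So in either case some reducible pair attains $F^*$. In a suitable orthonormal basis it is the direct sum of two pairs of smaller order, and its matrix $\bar V$ splits accordingly. Fixing some arguments of $F$ in $J$ leaves a pairwise e-quasiconvex function of the others. We apply the induction hypothesis to the first block with the second fixed, and then to the second block with the first fixed. This replaces both blocks by diagonal pairs without decreasing $F$, which proves the theorem. □

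### 4.2 The characterization

**Theorem 4.2** *Let $\psi$ be continuous on an interval $J$, and consider pairs with $J(V_1,V_2)\subseteq J$. The following statements are equivalent.*

(i) *The function $\psi$ is pairwise e-quasiconvex on $J$.*

(ii) *For every $n$ and every such pair,*

$$\Psi(\bar V)\le\max_\pi\sum_{i=1}^n\psi\Big(\sqrt{\alpha_i\beta_{\pi(i)}}\Big).$$

(iii) *For every $n$, every such pair and all real functions $\phi_1,\phi_2$, the inequalities*

$$\psi\big(\sqrt{\alpha_i\beta_j}\big)\le\phi_1(\alpha_i)+\phi_2(\beta_j),\qquad1\le i,j\le n,\tag{6}$$

*imply $\Psi(\bar V)\le\mathrm{Tr}\,\phi_1(V_1)+\mathrm{Tr}\,\phi_2(V_2)$.*

(iv) *Statement* (iii) *holds for $n=2$.*

*Proof* By Theorem 4.1, (i) implies (ii). Summing (6) along a maximizing permutation shows that (ii) implies (iii). Clearly (iii) implies (iv).

Assume (iv). Let $1\le r_0<r<r_1$ with $t/r_1,\,tr_1\in J$, and take the pair of Lemma 4.1. Then $\alpha_1\ne\alpha_2$ and $\beta_1\ne\beta_2$. The numbers $c_{ij}=\psi(\sqrt{\alpha_i\beta_j})$ satisfy

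$$c_{11}+c_{22}=\psi(tr_1)+\psi(t/r_1),\qquad c_{12}+c_{21}=\psi(tr_0)+\psi(t/r_0).$$

Let $K$ be the larger of these two sums, and raise one entry so that both sums equal $K$. A $2\times2$ array with equal diagonal sums has the form $(x_i+y_j)$. Thus (6) holds with $\phi_1(\alpha_i)=x_i$ and $\phi_2(\beta_j)=y_j$. By (iv),

$$\psi(tr)+\psi(t/r)=\Psi(\bar V)\le x_1+x_2+y_1+y_2=K,$$

which is (i). □

In particular, for each kernel $\psi_{p,\sigma}$, inequality (2) holds whenever (1) holds for all pairs $(\alpha_i,\beta_j)$. The next result shows that one of the two matrices may be arbitrarily close to singular.

**Corollary 4.1** *Let $\psi$ be a finite barrier that is pairwise e-quasiconvex on $(0,\infty)$. Let $T>1$ be the solution of $\psi(T)=\psi(0)$, and let $V_2\succ0$. Then (2) holds for every $V_1\succ0$ if and only if $V_2\succeq TI$.*

*Proof* For sufficiency, by Theorem 4.2 we only need (1) for $a>0$ and $b\ge T$. Put $t=\sqrt{ab}$.

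If $t\le1$, then $a<t$. Since $\psi$ decreases on $(0,1]$, we have $\psi(t)\le\psi(a)$ and $\psi(t)\le\psi(0)\le\psi(b)$. This gives (1).

If $t>1$, then $G_t'(0)=0$ and $G_t''(0)=2t\psi'(t)+2t^2\psi''(t)>0$. So $G_t(y)>G_t(0)$ for small $y>0$. Quasiconvexity gives $G_t(y)\ge G_t(0)$ for all $y$, which is (1).

Conversely, let $b<T$ be an eigenvalue of $V_2$. Obtain $V_1$ from $V_2$ by replacing this eigenvalue by $a$. Then (2) reduces to (1). It fails as $a\downarrow0$, because $\psi(b)<\psi(0)$. □

## 5 A mean value formula

### 5.1 The formula

For smooth $\psi$ we can also take the eigenvectors into account. Let $u_i$ and $w_j$ be orthonormal eigenvectors of $V_1$ and $V_2$, and put $p_{ij}=(u_i^Tw_j)^2$. The matrix $(p_{ij})$ is doubly stochastic, and

$$\sum_{i,j}p_{ij}\,\phi_1(\alpha_i)\phi_2(\beta_j)=\mathrm{Tr}\big(\phi_1(V_1)\phi_2(V_2)\big).\tag{7}$$

We define

$$\Delta(\psi):=\sum_{i,j}p_{ij}\,\psi\big(\sqrt{\alpha_i\beta_j}\big)-\Psi(\bar V).$$

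**Lemma 5.1** *We have $\Delta(\psi)=0$ for $\psi(t)=1,\ \log t,\ t^2,\ t^{-2}$, and $\Delta(t^4)=\frac12\|[V_1,V_2]\|^2$.*

*Proof* The first claim follows from (7) and the identities $\det\bar V^2=\det V_1\det V_2$ and $\mathrm{Tr}\,\bar V^{\pm2}=\mathrm{Tr}(V_1^{\pm1}V_2^{\pm1})$. Moreover,

$$\Delta(t^4)=\mathrm{Tr}(V_1^2V_2^2)-\mathrm{Tr}\big((V_1V_2)^2\big)=\tfrac12\|[V_1,V_2]\|^2.\qquad□$$

Let $f(s)=s-s^{-1}-2\log s$ for $s\ge1$, and $f(s)=0$ for $0<s\le1$. This function is continuously differentiable, and

$$0\le f'(s)\le(1-s^{-1})^2,\tag{8}$$

with equality on the right for $s\ge1$.

**Lemma 5.2** *For $c>0$ let $f_c(t)=f(t^2/c^2)$. Then $\Delta(f_c)\ge0$.*

*Proof* Put $A=V_1/c^2$ and $B=V_2^{-1}$. Their eigenvalues are $a_i=\alpha_i/c^2$ and $b_j=1/\beta_j$. We must show that

$$\Phi(A,B):=\mathrm{Tr}\,f\big(B^{-1/2}AB^{-1/2}\big)\le\sum_{i,j}p_{ij}f(a_i/b_j).\tag{9}$$

The function $\Phi$ is continuously differentiable. It is nonincreasing in $B$ for the order $\preceq$, because $f$ is nondecreasing and $B^{-1/2}AB^{-1/2}$ has the same eigenvalues as $A^{1/2}B^{-1}A^{1/2}$. By (8), its gradient in $A$ satisfies

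$$\nabla_A\Phi=B^{-1/2}f'\big(B^{-1/2}AB^{-1/2}\big)B^{-1/2}\preceq B^{-1}-2A^{-1}+A^{-1}BA^{-1}.\tag{10}$$

We cut off both matrices at a common level $\tau>0$:

$$A_\tau=\sum_i\min\{a_i,\tau\}u_iu_i^T,\qquad B_\tau=\sum_j\min\{b_j,\tau\}w_jw_j^T.$$

Let $\ell(\tau)$ and $m(\tau)$ be the left and right sides of (9) for $(A_\tau,B_\tau)$. Both are continuous and vanish for small $\tau$. For large $\tau$ they are the two sides of (9). It therefore suffices to prove $\ell'(\tau)\le m'(\tau)$ when $\tau$ differs from all $a_i$ and $b_j$.

For such $\tau$, the derivative of $B_\tau$ is positive semidefinite. The derivative of $A_\tau$ is the projection $E=\sum_{a_i>\tau}u_iu_i^T$, and $A_\tau^{-1}E=EA_\tau^{-1}=E/\tau$. The monotonicity in $B$ and (10) give

$$\ell'(\tau)\le\mathrm{Tr}\Big(E\big(B_\tau^{-1}-2\tau^{-1}I+\tau^{-2}B_\tau\big)\Big)=\sum_{a_i>\tau>b_j}\frac{p_{ij}}{b_j}\Big(1-\frac{b_j}\tau\Big)^2.$$

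In $m(\tau)$, the terms with $b_j>\tau$ vanish, and the terms with $a_i,b_j<\tau$ are locally constant. The remaining terms are $p_{ij}f(\tau/b_j)$ with $a_i>\tau>b_j$. Their derivatives add up to exactly the last sum. □

Define the differential operator

$$L\psi(t)=t^4\psi^{(4)}(t)+6t^3\psi'''(t)+3t^2\psi''(t)-3t\psi'(t).$$

If $g(x)=\psi(e^x)$, then $L\psi(e^x)=g^{(4)}(x)-4g''(x)$. In particular, $Lt^q=q^2(q^2-4)t^q$. The null space of $L$ is spanned by $1$, $\log t$, $t^2$ and $t^{-2}$. The same four functions, in the variable $t^2$, are the equality cases in the free comparison of [13].

**Theorem 5.1** *Let $\psi\in C^4(0,\infty)$. For every pair there is $\xi\in J(V_1,V_2)$ such that*

$$\Psi(\bar V)=\sum_{i,j}p_{ij}\,\psi\big(\sqrt{\alpha_i\beta_j}\big)-\frac{L\psi(\xi)}{384\,\xi^4}\,\big\|[V_1,V_2]\big\|^2.\tag{11}$$

*Proof* Put $J_0=J(V_1,V_2)$. For $x\ge0$ we have $f(e^{2x})=2\sinh2x-4x$. This function solves $g^{(4)}=4g''$ with $g(0)=g'(0)=g''(0)=0$ and $g'''(0)=16$. Variation of constants from the left endpoint of $J_0$ gives

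$$\psi(t)=\psi_0(t)+\frac1{16}\int_{J_0}f_c(t)\,L\psi(c)\,\frac{dc}c,\qquad t\in J_0,$$

where $L\psi_0=0$. By Lemma 5.1,

$$\Delta(\psi)=\int_{J_0}\frac{L\psi(c)}{c^4}\,k(c)\,dc,\qquad k(c):=\frac{c^3\Delta(f_c)}{16}.$$

The function $k$ is continuous, and it is nonnegative by Lemma 5.2. Taking $\psi=t^4$, for which $L\psi=192t^4$, we find

$$\int_{J_0}k(c)\,dc=\frac{\|[V_1,V_2]\|^2}{384}.$$

The mean value theorem for integrals now gives (11). □

**Corollary 5.1** *Let $\psi\in C^4(0,\infty)$ and let $J$ be an open interval. The inequality*

$$\Psi(\bar V)\le\sum_{i,j}p_{ij}\,\psi\big(\sqrt{\alpha_i\beta_j}\big)\tag{12}$$

*holds for all pairs with $J(V_1,V_2)\subseteq J$ if and only if $L\psi\ge0$ on $J$. If $L\psi>0$ on $J$, equality holds exactly when $V_1$ and $V_2$ commute.*

*Proof* Sufficiency and the equality statement follow from (11). If $L\psi<0$ somewhere in $J$, then $L\psi<0$ on a subinterval. By (11), any noncommuting pair with eigenvalues in that subinterval violates (12). □

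*Remark 5.1* For $\psi(t)=t^q$ we obtain $\mathrm{Tr}\,\bar V^q\le\mathrm{Tr}(V_1^{q/2}V_2^{q/2})$ if $q\ge2$, and the reverse inequality if $0<q\le2$. This is the Araki–Lieb–Thirring trace inequality [1].

To obtain (3) for $A,B\in\mathcal S^n$ and $g\in C^4$, take $V_1=e^{2\varepsilon A}$, $V_2=e^{2\varepsilon B}$ and $\psi(t)=g(\varepsilon^{-1}\log t)$. As $\varepsilon\downarrow0$, we have $\varepsilon^{-1}\log\bar V\to A+B$ and $\varepsilon^{-2}[V_1,V_2]\to4[A,B]$. Along a subsequence, $\varepsilon^{-1}\log\xi$ converges to some $x$. Then (11) shows that the right side of (3) minus the left side equals $g^{(4)}(x)\|[A,B]\|^2/24$.

*Remark 5.2* Since $(p_{ij})$ is doubly stochastic, (12) implies statement (iii) of Theorem 4.2. The converse is false. For the kernel of [2], with $z=\sigma t$, we have

$$L\psi_{1,\sigma}(t)=\sigma^{-1}e^{\sigma-z}\,z\,(z^3-6z^2+3z+3),$$

which is negative at $z=2$. So (12) fails for this kernel, although Theorem 4.2 applies to it.

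### 5.2 Analysis of the feasibility step

Let $\psi(t)=(t-1)^2$. The feasibility step of [12] has $D_S^f=-D_X^f$, so $V_1=V+D_X^f$ and $V_2=V-D_X^f$. Assuming $V_1,V_2\succeq\frac12I$, Lemma 5.3 of [12] states that

$$\Psi(\bar V)\le\Psi(V)+\|D_X^f\|^2.\tag{13}$$

The skew-symmetric matrix $M=[D_X^f,V]$ occurs in [12, (32)] but does not enter (13). The next result covers every strictly feasible step and shows the effect of $M$.

**Theorem 5.2** *Let $\psi(t)=(t-1)^2$ and $V\pm D_X^f\succ0$. There are $\xi\in J(V_1,V_2)$ and $\omega\in[\sqrt{\alpha_n}+\sqrt{\beta_n},\ \sqrt{\alpha_1}+\sqrt{\beta_1}]$ such that*

$$\Psi(\bar V)=\Psi(V)+\Big(\frac4{\omega^2}-1\Big)\|D_X^f\|^2-\frac{\|M\|^2}{16\,\xi^3}.$$

*In particular, (2) and (13) hold whenever $\sqrt{\alpha_n}+\sqrt{\beta_n}\ge\sqrt2$. The constant $\sqrt2$ cannot be lowered.*

*Proof* We have $L\psi(t)=6t$ and $[V_1,V_2]=2M$. So the remainder in (11) is $\|M\|^2/(16\xi^3)$. Next,

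$$\psi(\sqrt{ab})=\frac{\psi(a)+\psi(b)}2+(a-b)^2\Big(\frac1{(\sqrt a+\sqrt b)^2}-\frac12\Big).\tag{14}$$

We sum (14) over the pairs $(\alpha_i,\beta_j)$ with weights $p_{ij}$, and use

$$\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big)=\Psi(V)+\|D_X^f\|^2,\qquad\sum_{i,j}p_{ij}(\alpha_i-\beta_j)^2=4\|D_X^f\|^2.$$

A weighted mean of the numbers $(\sqrt{\alpha_i}+\sqrt{\beta_j})^{-2}$ equals $\omega^{-2}$ for some $\omega$ in the stated interval. This proves the formula, and $\omega\ge\sqrt2$ gives (2) and (13).

By (14), both inequalities fail for $V_1=aI$ and $V_2=bI$ whenever $a\ne b$ and $\sqrt a+\sqrt b<\sqrt2$. □

For this kernel the threshold $\sqrt2$ can also be derived from [1] and (14). Theorem 5.1 supplies the term in $M$.

## 6 Examples

*Example 1* The maximizing permutation in Theorem 4.2 need not preserve or reverse the order. Let $\psi(t)=(t-1)^2$ and $\alpha=\beta=(9,\frac14,\frac1{16})$. Then

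$$\Big(\psi\big(\sqrt{\alpha_i\beta_j}\big)\Big)_{i,j}=\begin{bmatrix}64&1/4&1/16\\1/4&9/16&49/64\\1/16&49/64&225/256\end{bmatrix}.$$

The identity gives $64+369/256$. Exchanging the indices $2$ and $3$ gives $64+392/256$, and every other permutation gives less than $3$. So the largest value of $\Psi(\bar V)$ for these spectra is $64+392/256$. It exceeds the value for similarly ordered eigenvalues, which is the bound that e-convexity would give.

*Example 2* The implication from (1) to (2) can fail for a kernel function. Let

$$\psi(t)=\frac{t^2-1}2-\log t+\frac14\sin^2(\log t).$$

Then $\psi(1)=\psi'(1)=0$ and

$$t^2\psi''(t)=t^2+1+\tfrac12\cos(2\log t)-\tfrac14\sin(2\log t)>0.$$

Apply Lemma 4.1 with $t=e^{-3\pi}$, $r_0=1$, $r=e^{\pi/2}$ and $r_1=e^\pi$. Both $V_1$ and $V_2$ have the eigenvalues $e^{-2\pi}$ and $e^{-4\pi}$. The sine term vanishes at every $\alpha_i$, $\beta_j$ and $\sqrt{\alpha_i\beta_j}$. So (1) reduces to $2ab\le a^2+b^2$ on these pairs, and it holds. However, $\bar V$ has the eigenvalues $e^{-5\pi/2}$ and $e^{-7\pi/2}$, and

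$$\Psi(\bar V)-\tfrac12\big(\Psi(V_1)+\Psi(V_2)\big)=\tfrac12\big(1+e^{-5\pi}+e^{-7\pi}-e^{-4\pi}-e^{-8\pi}\big)>0.49.$$

## 7 Concluding remarks

For continuous $\psi$, all estimates of the form (6) transfer to the NT step exactly when $\psi$ is pairwise e-quasiconvex. For $\psi\in C^4$, the stronger inequality (12) holds for all pairs exactly when $L\psi\ge0$. The kernel $(t-1)^2$ has both properties on $(0,\infty)$, and the finite barrier of [2] has the first. For these kernels, the transfer imposes no restriction on a strictly feasible step beyond the scalar estimate itself.

Our results concern a single step and do not change the order of the iteration bound in [12]. It remains to be seen whether the longer steps that they permit improve the complexity of large-update methods with finite barriers.
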